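# Reordering Buffers: Deterministic $O(\log n)$ for General Metric Spaces and Randomized $O(D(\log\log k)^2)$ for Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the reordering buffer problem, requests appear one by one in a metric space. A server has to visit all of them, and it must serve one whenever $k$ are pending. Englert, Räcke, and Westermann gave a randomized $O(\log^2k\cdot\log n)$-competitive algorithm for $n$-point metric spaces and a deterministic $O(D\cdot\log k)$-competitive algorithm for weighted trees of unweighted diameter $D$. The best published bounds for general metric spaces are now $O(\log k\cdot\log n)$ and $O(\log\Delta+\min\{\log n,\log k\})$, where $\Delta$ is the aspect ratio.

We give a deterministic polynomial-time algorithm with competitive ratio $O(\log\min\{n,k\Delta\})$. In particular, the ratio is $O(\log n)$ for every buffer size and aspect ratio. The algorithm need not know the metric in advance. Its guarantee also holds against an optimum with a buffer of size $2k$, and for that comparison $O(\log n)$ is optimal whenever $k\ge\log n$.

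For trees with arbitrary edge lengths, we give a randomized algorithm that is $O(D\cdot(\log\log k)^2)$-competitive against an oblivious adversary with the same buffer size.

## 1. INTRODUCTION

A reordering buffer lets a server postpone some requests so that nearby ones can be handled together. The model has been used for disk scheduling, graphics pipelines, and paint shops [10].

The server starts at a given point of a metric space $(V,d)$, and the input is revealed in *steps*. In each step one request arrives at a point of $V$. The server may then move and serve pending requests at the points it visits. At the end of a step fewer than $k$ requests may be pending, where $k\ge2$. After the last step the remaining requests must be served. The cost is the distance traveled. This is equivalent to repeatedly choosing one of the first $k$ unserved requests.

We study how the competitive ratio depends on $k$. In general metric spaces we remove this dependence from the bound of [10], without introducing one on the aspect ratio. On shallow trees we reduce it exponentially.

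### 1.1 Related Work

Räcke, Sohler, and Westermann [14] introduced the problem for uniform metrics. For weighted stars, Adamaszek et al. [1] obtain a deterministic ratio of $O(\sqrt{\log k})$ if the weights are polynomially bounded. For uniform metrics they prove lower bounds of $\Omega(\sqrt{\log k/\log\log k})$ for deterministic and $\Omega(\log\log k)$ for randomized algorithms. Avigdor-Elgrabli and Rabani [3] match the latter. Avigdor-Elgrabli et al. [2] achieve $O((\log\log k\gamma)^2)$ on stars whose weights differ by a factor of at most $\gamma$.

Englert, Räcke, and Westermann [10] were the first to treat trees and general metric spaces. Their ratios are $O(D\log k)$ and, by a random tree embedding, $O(\log^2k\log n)$. Englert and Räcke [9] improve these to $O(\log D+\log k)$ and $O(\log k\log n)$. Kohler and Räcke [13] give a deterministic algorithm with ratio $O(\log\Delta+\min\{\log n,\log k\})$. These two papers are the closest to ours.

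For $n$ equidistant points on a line, Gamzu and Segev [11] achieve $O(\log n)$. On this metric, Bienkowski et al. [5] show that shrinking the buffer by any constant factor can raise the optimal offline cost by a factor of $\Omega(\min\{k,\log n\})$.

In online service with delay [4], waiting is penalized rather than limited by a capacity. Touitou [15] gives a deterministic $O(\log n)$-competitive algorithm for that problem, assuming that the future delay of a request is known on arrival.

### 1.2 Our Results

Sections 2 and 3 prove the following theorem. Here $n$ and $\Delta$ may be taken to be the size and aspect ratio of the set consisting of the start and the requested points.

**THEOREM 1.** *There is a deterministic polynomial-time online algorithm that is $O(\log\min\{n,k\Delta\})$-competitive in every metric space, even against an optimum with a buffer of size $2k$. It uses only distances between points that it has already seen.*

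The bound is never worse than the general bounds of [9] and [13]. It saves a factor of $\log k$ over the first and removes the term $\log\Delta$ from the $O(\log\Delta+\log n)$ of the second. By [5], no algorithm achieves $o(\log n)$ against a buffer of size $2k$ when $k\ge\log n$. The theorem also answers a question of [10], which asks for a ratio polylogarithmic in $k$ and $n$ when the metric is initially unknown.

Sections 4 and 5 treat trees.

**THEOREM 2.** *Let $k\ge4$, and let $T$ be a tree with arbitrary positive edge lengths whose paths have at most $D$ edges. There is a randomized online algorithm for $T$ that is $O(D\cdot(\log\log k)^2)$-competitive against an oblivious adversary with a buffer of size $k$.*

This improves on [9] whenever $D=o(\log k/(\log\log k)^2)$. For constant $D$ it is within a factor of $O(\log\log k)$ of the lower bound of [1]. We make no claim about the running time of this algorithm.

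We build on several earlier ideas. Payments made by buffered requests in artificial time, and the comparison of requests held by only one of the two algorithms, are taken from [10]. Touitou [15] also uses prize-collecting Steiner trees and discounts distances that are polynomially small in $n$. Working with a slightly smaller buffer appears in [1, 3], and rounding a deterministic fractional solution appears in [3]. Edge budgets for serving requests ahead of time are used in [4, 6].

**Conventions.** Logarithms are binary, and a *scale* is a number $2^i$ with $i\in\mathbb Z$. OPT denotes a fixed optimal solution as well as its cost.

Both algorithms keep an artificial *clock*, whose final value is $\Theta$. Arrivals and services take no clock time. The state at time $t$ is the state after all events with clock value $t$. OPT makes the moves of each step directly after the arrival, and its remaining moves at time $\Theta$.

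Both algorithms end by serving the remaining requests along a minimum spanning tree. This *clean-up* costs $O(\mathrm{OPT})$, and we do not mention it again.

## 2. THE ALGORITHM FOR GENERAL METRIC SPACES

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson, with the following guarantee.

**FACT 3** ([12]; see also [7]). *Given a finite metric space $P$, a root $z\in P$, and prizes $\pi:P\to\mathbb R_{\ge0}$, one can compute in polynomial time a tree $R$ containing $z$ such that every tree $R'$ containing $z$ satisfies*
$$d(R)+2\pi(P\setminus R)\le 2\bigl(d(R')+\pi(P\setminus R')\bigr).$$
*Here $d(R)$ is the total length of $R$.*

Let $h=\lceil k/2\rceil$. A *phase* consists of $h$ consecutive steps. The *age* of a request is the clock time since its arrival. Whenever the server visits a point, it serves everything pending there. It acts only after the last arrival of a complete phase. In phase $j$ it proceeds as follows.

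- **Relocation.** If $j<16$, let $z_j$ be the start. Otherwise consider the $16h$ requests of the last 16 phases, whether served or not. Among their locations, let $z_j$ be the center of a smallest ball containing more than half of these requests. Move to $z_j$. Then repeat the following while more than $k-h$ requests are pending.

- **Selection.** Apply Fact 3 to the root $z_j$ and the locations of the pending requests. The prize of a point is the total age of the requests pending there. Let $R$ be the resulting tree.

- **Processing.** If $R\ne\{z_j\}$, traverse $R$ and return to $z_j$. Otherwise advance the clock. The first advance of a phase has length $\varepsilon/k$, where $\varepsilon$ is the distance from $z_j$ to the nearest pending request. Each later advance doubles the clock time spent in the phase.

A phase ends with at most $k-h$ pending requests, so the buffer constraint holds.

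## 3. GENERAL METRIC ANALYSIS

In this section OPT has a buffer of size $2k$. We write $\operatorname{mst}(S)$ for the length of a minimum spanning tree of $S$.

**OBSERVATION 4.** *The traversals cost at most $4k\Theta$ in total. While the clock runs in phase $j$, between $k/2$ and $k$ requests are pending, and every set $S$ of them has total age at most $2\operatorname{mst}(S\cup\{z_j\})$.*

PROOF. The bounds on the number of pending requests are immediate. Fact 3 with $R'=\{z_j\}$ gives $d(R)\le2\pi(R)$. A traversal therefore costs at most four times the age of the requests it serves, and these ages sum to at most $k\Theta$.

If $R=\{z_j\}$, Fact 3 gives $\pi(R')\le d(R')$ for all $R'$. So before an advance, the total age of $S$ is at most $\operatorname{mst}(S\cup\{z_j\})$. For nonempty $S$, the first advance adds at most $\varepsilon\le\operatorname{mst}(S\cup\{z_j\})$. A later advance at most doubles each age. □

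In particular, no age exceeds twice the diameter. A phase thus has $O(\log(k\Delta))$ advances and at most $k$ traversals, so the running time is polynomial.

We next show that OPT can afford to be at the position of our server whenever the clock runs.

**LEMMA 5.** *Let $o_j$ be the position of OPT after phase $j$. Then $\sum_j d(o_j,z_j)\le32\cdot\mathrm{OPT}$.*

PROOF. Let $C_j$ be the cost of OPT in phases $\max\{1,j-15\},\dots,j$. If $j<16$, then $d(o_j,z_j)\le C_j$.

Otherwise $16h\ge8k$ requests arrive in these phases, and OPT serves at least three quarters of them within these phases. The served requests lie on a walk of length $C_j$ that ends in $o_j$. Hence the ball that defines $z_j$ has radius at most $C_j$. It also contains one of the served requests, so $d(o_j,z_j)\le2C_j$. Finally, $\sum_jC_j\le16\cdot\mathrm{OPT}$. □

Let $W$ be the walk of OPT with a detour in each phase $j$: it goes to $z_j$ before the clock runs and returns afterwards. Its length $|W|$ is at most $65\cdot\mathrm{OPT}$ and bounds the cost of all relocations. The walk consists of *hops* between the $n$ points, each made at some clock value. It remains to bound $k\Theta$.

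**LEMMA 6.** $k\Theta=O(\log\min\{n,k\Delta\})\cdot|W|$.

PROOF. Let $a_r$ and $b_r$ be the clock times for which our algorithm and OPT, respectively, hold request $r$. Then $\sum_ra_r\ge k\Theta/2$ and $\sum_rb_r\le2k\Theta$. Call $r$ *prompt* if $a_r>0$ and $b_r\le8a_r$. The other requests contribute at most $k\Theta/4$ to $\sum_ra_r$.

The *class* of a prompt request is the scale $u$ with $4u\le a_r<8u$. Let $X_u(t)$ be the set of prompt requests of class $u$ whose age at time $t$ lies in $[u,2u)$. A request of class $u$ belongs to this set for time $u>a_r/8$. Hence
$$\int_0^\Theta\sum_u|X_u(t)|\,dt\ \ge\ \frac{k\Theta}{32}.\tag{1}$$

*At any time, at most $2n$ of the sets $X_u(t)$ are nonempty.* Indeed, the remaining waiting time of a request in $X_u(t)$ lies in $(2u,7u)$. Requests pending at the same point have the same remaining waiting time. So each point contributes to at most two classes.

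Fix $u$ and $t$, and let $z$ be the position of our server at time $t$. The part of $W$ with clock values in $[t-2u,t+64u]$ visits $z$ and all of $X_u(t)$. Call a hop *$u$-long* if its length is at least $uk/(512n^2)$, and let $H_u(t)$ be the set of $u$-long hops in this part.

The hops of this part form a connected graph on at most $n$ points. A spanning tree of this graph has fewer than $n$ edges that are not $u$-long. Doubling and shortcutting the tree, and applying Observation 4, gives
$$u|X_u(t)|\le2\operatorname{mst}(X_u(t)\cup\{z\})\le\frac{uk}{128n}+4\sum_{g\in H_u(t)}d(g).$$
Since also $|X_u(t)|\le k$,
$$|X_u(t)|\le\frac{k}{128n}+\sum_{g\in H_u(t)}\min\{k,\,4d(g)/u\}.$$

Summed over the nonempty classes, the first term is at most $k/64$. A hop belongs to $H_u(t)$ for time at most $66u$. Therefore (1) yields
$$\frac{k\Theta}{64}\le66\sum_{g\in W}\ \sum_{u\le512n^2d(g)/k}\min\{ku,\,4d(g)\}.$$

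For a hop $g$, the scales $u\le4d(g)/k$ contribute at most $8d(g)$ to the inner sum. There are $O(\log n)$ further scales, and each contributes $4d(g)$. Moreover, no class exceeds the diameter, so we may restrict the sum to $u\le\Delta d(g)$. The number of further scales is then also $O(\log(k\Delta))$. □

The relocations and traversals cost at most $|W|+4k\Theta$. This proves Theorem 1.

## 4. THE ALGORITHM FOR TREES

From now on OPT has a buffer of size $k$. We write $\ell(e)$ for the length of an edge and $\ell(E)$ for the total length of an edge set. The algorithm plays a relaxed game in which edges are paid for separately, and it translates the play into server moves.

### 4.1 The Edge Game

The player has a *home* vertex, initially the start. We regard $T$ as rooted at the current home, and $T_e$ denotes the component of $T-e$ that does not contain home.

A new request *misses* every edge on its path to home. At cost $\ell(e)$ the player may *buy* any edge $e$, after which no existing request misses $e$. When buying an edge incident to home, the player may also move home across it.

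A request is *open* while it misses an edge, and *closed* afterwards. At the end of each step fewer than $k$ requests may be open. Note that the edges missed by a request always lie on its path to the current home.

### 4.2 A Deterministic Process

For a sufficiently large absolute integer $c_0$, set
$$c=\lceil2\log(D\log2k)\rceil+c_0,\qquad\delta=2^{-c},\qquad M=\delta^3k,\qquad m=\delta^5k,\qquad\eta=\frac1{4c}.$$
The numbers $M$ and $m$ need not be integers. Note that $\delta\le1/D$.

There are *levels* $j=0,\dots,c$. Level $j$ has the threshold $\theta_j=(1-\eta)^{2j}\in[\frac12,1]$. Its weight is $p_j=2^{-j-1}$, except that $p_c=2^{-c}$. Thus $\sum_{i\ge j}p_i=2^{-j}$.

A request $r$ has one *unit* $(r,j)$ of weight $p_j$ on each level. The unit keeps an edge set $N_j(r)$, initially the path from $r$ to home. A *common purchase* of an edge removes it from all these sets. Moves of home are common purchases.

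A request is *active* if $N_0(r)\neq\emptyset$. An edge is *crowded* if it lies in $N_0(r)$ for more than $m$ requests $r$. It then stays crowded until its next common purchase. The unit $(r,j)$ is

- *waiting* if $N_j(r)$ contains an edge that is not crowded,
- *blocked* if $N_j(r)$ is nonempty and all its edges are crowded,
- *finished* if $N_j(r)$ is empty.

Let $U_t(r)$ be the set of uncrowded edges of $N_0(r)$ at time $t$, and let $U_t(S)=\bigcup_{r\in S}U_t(r)$. For a set $Y$ of units, $p(Y)$ is their total weight and $N_t(Y)$ is the union of their edge sets.

The *load* $F$ is the weight of all unfinished units. After each arrival, the clock runs for as long as $F>(1-\delta)k$. The following rules are applied as soon as they become applicable. In the rules, $t$ refers to the current state.

1. **Bundles.** Suppose there are a level $j$, a time $s<t$, and a nonempty set $S$ of at most $M$ requests that arrived by time $s$, such that their level-$j$ units are waiting and
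$$|S|(t-s)\ge\theta_j\,\ell(U_s(S)).$$
Then $S$ forms a *bundle* of level $j$ with edge set $U_t(S)$. Its *length* is $\ell(U_t(S))$. If $j=0$, make a common purchase of these edges. If $j\ge1$, only delete them from $N_j(r)$ for $r\in S$.

2. **Unblocking.** The *credit* of a blocked unit is its weight times the time for which it has been blocked. If a nonempty set $Y$ of blocked units has total credit at least $\ell(N_t(Y))/c$, make a common purchase of $N_t(Y)$.

3. **Moving home.** A *pointer* starts at home and moves continuously along the edges. The components of $T$ without the position of the pointer are called *directions*. Let $w$ be the weight of the blocked units. If one direction contains blocked weight $w'>w/2$, the pointer moves in that direction at speed $2w'-w$. When it reaches a vertex other than home, home moves there.

We always have $N_j(r)\subseteq N_0(r)$, with equality unless $r$ has been in a bundle of level $j$. The sets $U_t(r)$ only shrink. Hence a unit passes through its three states in order, possibly skipping some, and a request joins at most one bundle per level.

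Every step terminates. A blocked unit eventually triggers Rule 2 by itself. A waiting unit can exist only if $m\ge1$, and then it eventually triggers Rule 1 by itself. Each application of these rules changes the state of a unit. Between such changes the pointer follows a simple path.

### 4.3 The Player

The player makes all common purchases and moves of home. When a bundle $B$ of level $j\ge1$ is formed, the player buys its edges with probability $q_B=2^{-j}$, independently of everything else. The deterministic process ignores these purchases and the repairs below.

Consider an active request with a finished unit, and let $j\ge1$ be the least level of such a unit. The request belongs to a bundle of level $j$, which we say *owns* it. Let $n_B$ be the number of requests currently owned by $B$. Order the bundles by length, breaking ties by order of formation.

If at least $k$ requests are open at the end of a step, the player performs a *repair*. It goes through the bundles with $n_B>0$ in increasing order and buys those it has not bought before, until fewer than $k$ requests are open.

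### 4.4 The Server

Every edge is *clean* or *dirty* and has a set $A_e$ of requests, its *reserve*. Initially all edges are clean and all reserves are empty. Let $R(e)$ be the set of dirty edges below $e$ that are connected to $e$ through dirty edges. Requests are initially *unsettled*.

The server follows the moves of home. After each arrival and each action of the player it does the following.

- **Selection.** An edge that has just been bought becomes dirty. While some clean edge $e$ has $\ell(R(e))>D\ell(e)$, it becomes dirty as well. Let $R$ be the connected component of dirty edges that contains home. It may consist of home alone.

- **Processing.** Traverse $R$ depth-first, and serve and settle all requests at its vertices. *Refresh* the edges of $R$: make them clean, discard their reserves, and choose new reserves bottom-up. The new $A_e$ is a largest set of unsettled requests, outside the reserves of edges below $e$, that lie on a subtree of $T_e$ of length at most $D\ell(e)$ containing the lower endpoint of $e$. Serve $A_e$ by traversing that subtree before leaving $T_e$.

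Requests in a reserve are served but not settled. They may therefore be chosen for a reserve again.

## 5. TREE ANALYSIS

### 5.1 The Cost of the Server

**LEMMA 7.** *After each processing, the number of pending requests is at most the number of open requests. The server travels $O(D)$ times the cost of the player.*

PROOF. An edge is refreshed only together with all edges above it. An edge crossed by home is refreshed at once. Consequently, neither $T_e$ nor the reserves below $e$ change between two refreshes of $e$. The reserves are thus pairwise disjoint sets of served, unsettled requests.

Call a closed, unsettled request a *debt*. Let $e$ be clean, and let $r$ be a debt in $T_e$. Either $r$ missed $e$ on arrival, or home has crossed $e$ since. In both cases $e$ was bought after $r$ arrived. So $r$ arrived before the last refresh of $e$. In particular, $r$ does not lie at the lower endpoint of $e$, since it would have been settled.

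We claim that, for clean $e$, the number of debts in $T_e$ is at most the total size of the reserves of $e$ and the edges below it. We use induction from the leaves, and distinguish three kinds of debts in $T_e$.

- Debts below one of the topmost clean edges of $T_e$ are covered by the induction hypothesis.
- Among the others, those in a reserve below $e$ are in $A_g$ for some $g\in R(e)$. They are covered by these reserves.
- The remaining debts lie on $R(e)$, which has length at most $D\ell(e)$. They formed an admissible choice when $A_e$ was selected, so there are at most $|A_e|$ of them.

This proves the claim. All edges at home are clean, and there are no debts at home. So there are at least as many reserved requests as debts, and
$$\#\text{pending}\le\#\text{unsettled}-\#\text{reserved}\le\#\text{open}+\#\text{debts}-\#\text{reserved}\le\#\text{open}.$$

Processing $R$ costs at most $2(D+1)\ell(R)$. Suppose that $e\in R$ has not been bought since it was last clean. The edges that made it dirty are still dirty and belong to $R$. So $\ell(e)$ is less than $1/D$ times the length of $R$ below $e$. By induction on the height, $\ell(R)$ is at most $(1+1/D)^D<3$ times the length of the edges of $R$ that were bought since they were last clean. Each purchase is counted for only one processing. □

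### 5.2 The Cost of the Deterministic Process

The load never exceeds $k+1$. Since $p_0=1/2$, at most $2(k+1)\le3k$ requests are active. The first two rules are applied as early as possible, which gives the following.

**PROPERTY 1.** *If $|S|\le M$ and the level-$j$ units of $S$ are waiting throughout $[s,t)$, then $|S|(t-s)\le\theta_j\ell(U_s(S))$.*

**PROPERTY 2.** *If the units of $Y$ are blocked throughout $[s,t)$, then $p(Y)(t-s)\le\ell(N_s(Y))/c$.*

For the analysis we add, at time $\Theta$, a common purchase of all edges that remain in some $N_0(r)$. Home never leaves the subtree spanned by the start and the requests, so this costs at most OPT. Let $K$ be the total cost of the common purchases. A *resolution* of an edge is a common purchase of it or an event in which it becomes crowded.

We consider three integrals over $[0,\Theta]$.

- $\mathsf{loss}$ integrates the number of requests that OPT has served and whose level-0 unit is waiting.
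- $\mathsf{gain}$ integrates the weight of the units that are no longer waiting and whose request is still pending for OPT.
- $\mathsf{block}$ integrates the weight of the blocked units.

Let $\Lambda=\mathrm{OPT}+\delta k\Theta$. We show that all three integrals are $O(\Lambda)$, then bound the lengths of the bundles, and finally prove $\Lambda\le2\cdot\mathrm{OPT}$.

**OBSERVATION 8.** $\mathsf{gain}\le\mathsf{loss}+\mathsf{block}+\delta k\Theta$.

PROOF. OPT holds fewer than $k$ requests while the clock runs. So the integral of the waiting weight is at most $k\Theta-\mathsf{gain}+\mathsf{loss}$. Adding $\mathsf{block}$ bounds the integral of the load, which is at least $(1-\delta)k\Theta$. □

Property 1 concerns only small sets. To apply it to large ones, call an edge $e$ *heavy* if $T_e$ contains more than $M$ active requests. Call a request *exceptional* at time $t$ if $U_t(r)$ contains a heavy edge.

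**OBSERVATION 9.** *At most $3\delta k$ requests are exceptional at any time. If the level-0 units of a set $X$ are waiting throughout $[t,t+u)$ and no request of $X$ is exceptional at time $t$, then $|X|u\le\ell(U_t(X))$.*

PROOF. There are at most $3kD/M$ heavy edges, and each lies in at most $m$ sets $U_t(r)$. This gives at most $3kD\delta^2\le3\delta k$ exceptional requests.

Group the requests of $X$ by the topmost edge on their path from home that is not heavy. Each group has size at most $M$, and different groups have disjoint sets $U_t$. Apply Property 1 to each group. □

**LEMMA 10.** $\mathsf{loss}=O(\Lambda)$.

PROOF. A request $r$ contributes during an interval $[x_r,y_r)$, from its service by OPT to the end of its waiting on level 0. If this interval is nonempty, the class of $r$ is the scale $u$ with $2u\le y_r-x_r<4u$.

Let $X_u(t)$ consist of the requests of class $u$ with $t\in[x_r,x_r+u)$, with two exclusions. We exclude exceptional requests, and requests for which $U_t(r)$ contains an edge between home and the server of OPT. At any time this excludes at most $3\delta k+Dm\le4\delta k$ requests over all classes. By Observation 9,
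$$\frac{\mathsf{loss}}4\le4\delta k\Theta+\sum_u\frac1u\int\ell\bigl(U_t(X_u(t))\bigr)\,dt.\tag{2}$$

Let $r\in X_u(t)$ and $e\in U_t(r)$. OPT was in $T_e$ when it served $r$, and it is outside $T_e$ at time $t$. So it crossed $e$ in between, at a time $x\in[x_r,t]$. There has been no resolution of $e$ since $r$ arrived. Hence the first resolution after this crossing occurs at a time $y\in(t,y_r]$. Thus $t\in[x,y)$ and $y-x<4u$.

Charge the term of $e$ in (2) to this crossing. The value $y$ depends only on the crossing, so its total charge is at most
$$\sum_{u>(y-x)/4}\ell(e)\,\frac{y-x}{u}\le8\ell(e).$$
The sum in (2) is therefore at most $8\cdot\mathrm{OPT}$. □

**LEMMA 11.** $\mathsf{block}\le\mathsf{gain}/4+O(\Lambda)$.

PROOF. Call a blocked unit *aligned* if its request and the server of OPT lie in the same direction from the pointer. Let $w_a$ be the aligned weight. The distance from the pointer to the server of OPT changes at rate at most $w-2w_a$:

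- If the pointer approaches that server, the rate equals $w-2w_a$.
- If it moves in another direction, the rate is $2w'-w$, and $w'+w_a\le w$.
- If it rests, then $w_a\le w/2$.

The distance is initially zero, and the moves of OPT raise it by at most OPT in total. So $\int(2w_a-w)\,dt\le\mathrm{OPT}$. The integral of the unaligned blocked weight is therefore at least $(\mathsf{block}-\mathrm{OPT})/2$.

Consider a unit that is blocked during $[s,s+\beta)$, with $\beta>0$. Its class is the scale $u$ with $4u\le\beta<8u$. Call it *prompt* if OPT serves its request before time $s+16\beta$. Units that are not prompt contribute at most $\mathsf{gain}/16$ to $\mathsf{block}$.

Let $Y_u(t)$ be the set of prompt units of class $u$ that are unaligned at time $t$ and have $t\in[s,s+\beta-u)$. The omitted ends of the intervals contribute at most $\mathsf{block}/4$. Hence
$$Q:=\int\sum_up(Y_u(t))\,dt\ \ge\ \frac{\mathsf{block}}4-\frac{\mathrm{OPT}}2-\frac{\mathsf{gain}}{16}.$$

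It suffices to show $Q=O(\Lambda)$. By Property 2 and the bound on the load,
$$p(Y_u(t))\le\sum_{e\in N_t(Y_u(t))}\min\Bigl\{2k,\frac{\ell(e)}{cu}\Bigr\}.$$

First consider the terms with $u>\ell(e)/(\delta^7k)$. For one edge and one time they sum to at most $2\delta^7k$. All edges involved are crowded, and at most $3kD/m\le3\delta^{-6}$ edges are crowded at a time. These terms thus contribute at most $6\delta k\Theta$ to $Q$.

For the other terms, let $e$ belong to a unit of $Y_u(t)$ with request $r$. The subtree $T_e$ lies in a single direction and contains $r$. Since the unit is unaligned, OPT is outside $T_e$. There are two cases.

- OPT has not yet served $r$. Then it crosses $e$ within time $128u$, because the unit is prompt.
- OPT has served $r$. Then it has crossed $e$ since, and there has been no common purchase of $e$ after that crossing. The next one occurs within time $8u$.

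Hence $t$ lies at most $128u$ before a crossing of $e$, or at most $8u$ before the first common purchase of $e$ after a crossing. Each crossing of $e$ therefore accounts for at most
$$\sum_{u\le\ell(e)/(\delta^7k)}136\min\Bigl\{2ku,\frac{\ell(e)}c\Bigr\}=O\Bigl(\frac{\ell(e)}c\log\frac{2c}{\delta^7}\Bigr)=O(\ell(e)).$$
Summing over all crossings gives $O(\mathrm{OPT})$. □

Observation 8 and Lemmas 10 and 11 imply
$$\mathsf{loss}+\mathsf{gain}+\mathsf{block}=O(\Lambda).\tag{3}$$

The next lemma is the reason for having several levels. A bundle on one level shows that the next level has dealt with some of the same requests noticeably earlier. Let $K_j$ be the total length of the bundles of level $j$.

**LEMMA 12.** $\sum_{j=0}^c2^{-j}K_j=O(c^2\Lambda)$, *and* $K=O(c^2\Lambda)$.

PROOF. Let $Z_j$ be the integral of the number of requests that are waiting on level 0 but not on level $j$. Distinguishing whether OPT has served such a request gives
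$$\sum_jp_jZ_j\le\mathsf{gain}+\mathsf{loss}.$$

Consider a bundle of level $j$, formed with $S$, $s$, and $t$ as in Rule 1, and let $\tau=t-s$. Its length is at most $\ell(U_s(S))\le2|S|\tau$. Summing over the bundles of level $c$ gives $K_c\le6k\Theta$. So $2^{-c}K_c\le6\Lambda$.

If $j<c$, let $S'\subseteq S$ consist of the requests still waiting on level $j+1$ at time $t-\eta\tau$. By Property 1 and the condition of Rule 1,
$$|S'|(1-\eta)\tau\le\theta_{j+1}\ell(U_s(S))\le(1-\eta)^2|S|\tau.$$
Thus $|S\setminus S'|\ge\eta|S|$. These requests count towards $Z_{j+1}$ throughout $[t-\eta\tau,t)$. Bundles of one level are disjoint, so $Z_{j+1}\ge\eta^2K_j/2$. Since $2^{-j}\le4p_{j+1}$, we obtain
$$\sum_{j<c}2^{-j}K_j\le\frac8{\eta^2}(\mathsf{gain}+\mathsf{loss})=O(c^2\Lambda).$$

For the second statement, Rule 1 spends $K_0$ on common purchases, and Rule 2 spends at most $c\cdot\mathsf{block}$. Home travels no farther than the pointer, which travels at most $\mathsf{block}$. The final purchase costs at most OPT. □

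**LEMMA 13.** $\Lambda\le2\cdot\mathrm{OPT}$.

PROOF. Let $\mathsf{wait}$ be the total waiting time of the level-0 units. Then $(1-\delta)k\Theta\le\mathsf{wait}+\mathsf{block}$.

Give a request class $u$ if its waiting time on level 0 lies in $[2u,4u)$. Let $X_u(t)$ consist of the requests of class $u$ that arrived in $(t-u,t]$ and are not exceptional at time $t$. Observation 9 gives $|X_u(t)|u\le\ell(U_t(X_u(t)))$. Edges of length at most $u/(2D)$ contribute at most $|X_u(t)|u/2$ to the right side. Hence
$$|X_u(t)|\le\sum_{e\in U_t(X_u(t)),\ \ell(e)>u/(2D)}\min\{3k,\,2\ell(e)/u\}.$$

Every edge in this sum has a resolution within time $4u$ after $t$. So one resolution of $e$ accounts for at most
$$\sum_{u<2D\ell(e)}4\min\{3ku,\,2\ell(e)\}=O(\ell(e)\log(2kD))$$
in $\int\sum_u|X_u(t)|\,dt$. Each event in which an edge becomes crowded is followed by its own common purchase. The resolutions therefore have total length at most $2K$, and
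$$\mathsf{wait}/4\le3\delta k\Theta+O(\log(2kD))\cdot K.$$

As $\delta$ is small, (3) and Lemma 12 now give $k\Theta=O(c^2\log(2kD))\cdot\Lambda$. By the choice of $c$, we have $\log(2kD)\le D\log2k\le2^{c/2}$. Hence $\delta k\Theta=O(c^22^{-c/2})\cdot\Lambda$, with a hidden constant independent of $c_0$. For large $c_0$ this is at most $\Lambda/2$, and the claim follows. □

### 5.3 The Cost of the Player

Fix the input. The bundles and the numbers $n_B$ then do not depend on the random choices.

**LEMMA 14.** *Every repair succeeds. The expected total cost of the repairs is at most $\sum_j2^{-j}K_j$.*

PROOF. Consider the end of a step, and let $a$ be the number of active requests. Only active requests can be open, and a request is closed if its owner has been bought. If its owner $B$ has level $j$, then its units on levels below $j$ are unfinished, and they weigh $1-q_B$. An active request without an owner has unfinished weight 1. Hence
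$$a-\sum_Bq_Bn_B\le F\le(1-\delta)k.\tag{4}$$
In particular, buying all owners leaves fewer than $k$ open requests.

Let $\xi_B\in\{0,1\}$ indicate whether $B$ was bought when it was formed. If the repair in this step buys $B$, then
$$k\le a-\sum_{B'<B}n_{B'}-\sum_{B'\ge B}\xi_{B'}n_{B'}.$$
By (4), this implies
$$\sum_{B'\ge B}(q_{B'}-\xi_{B'})\,n_{B'}\ge\delta k.\tag{5}$$
We have $\sum_{B'}n_{B'}^2\le3kM$. By Hoeffding's inequality, (5) has probability at most
$$\rho:=\exp\bigl(-2\delta^2k^2/(3kM)\bigr)=\exp\bigl(-2/(3\delta)\bigr).$$

The event (5) is the same in consecutive steps unless $n_{B'}$ changes for some $B'\ge B$. So the probability that $B$ is ever bought by a repair is at most $\rho$ times the number of steps that have such a change and end with $n_B>0$. For each of these steps, charge $\rho$ times the length of $B$ to one such $B'$, which is at least as long as $B$.

A bundle owns each of its requests during at most one interval of steps. Thus $n_{B'}$ changes in at most $2M\le2k$ steps. In each of them, $B'$ is charged by at most $3k$ bundles. The expected cost of the repairs is therefore at most
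$$6k^2\rho\sum_jK_j\le\frac{6k^2\rho}{\delta}\sum_j2^{-j}K_j.$$
Since $1/\delta\ge2^{c_0}\log^2(2k)$, we have $6k^2\rho/\delta\le1$ for large $c_0$. □

PROOF OF THEOREM 2. By Lemmas 12–14, the player always obeys the constraint of the game, and its expected cost is at most
$$K+2\sum_j2^{-j}K_j=O(c^2)\cdot\mathrm{OPT}.$$
By Lemma 7, the server always obeys the buffer constraint, and its expected cost is $O(Dc^2)\cdot\mathrm{OPT}$.

If $D\le\log k$, then $c=O(\log\log k)$, as required. If $D>\log k$, we instead use the deterministic algorithm of [10]. By [9], it is $O(\log D+\log k)$-competitive on such trees, and this is $O(D)$. □

## 6. CONCLUSIONS

On $n$-point metric spaces, the ratio $O(\log n)$ can be achieved without randomization and without any restriction on the buffer size or the distances. The matching lower bound of [5] needs an optimum with a larger buffer. For equal buffer sizes we do not know whether a randomized algorithm can achieve $o(\log n)$.

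On trees, the edge game is solved with a loss of $O((\log D+\log\log k)^2)$. The factor $D$ in Theorem 2 arises only in Lemma 7. That translation resembles online multi-level aggregation [6, 8], and any improvement of it would carry over directly. It would also be interesting to remove the second factor of $\log\log k$.

## 7. REFERENCES

[1] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. Almost tight bounds for reordering buffer management. In *STOC*, 2011.

[2] N. Avigdor-Elgrabli, S. Im, B. Moseley, and Y. Rabani. On the randomized competitive ratio of reordering buffer management with non-uniform costs. In *ICALP*, 2015.

[3] N. Avigdor-Elgrabli and Y. Rabani. An optimal randomized online algorithm for reordering buffer management. In *FOCS*, 2013.

[4] Y. Azar, A. Ganesh, R. Ge, and D. Panigrahi. Online service with delay. In *STOC*, 2017.

[5] M. Bienkowski, M. Böhm, Ł. Jeż, P. Laskoś-Grabowski, J. Marcinkowski, J. Sgall, A. Spyra, and P. Veselý. Logarithmic price of buffer downscaling on line metrics. arXiv:1610.04915.

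[6] N. Buchbinder, M. Feldman, J. Naor, and O. Talmon. O(depth)-competitive algorithm for online multi-level aggregation. In *SODA*, 2017.

[7] F. Chudak, T. Roughgarden, and D. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100(2), 2004.

[8] S. Ahmadian, S. Chawla, R. Kumar, M. Purohit, and S. Zhang. Multi-level aggregation via dual fitting: An O(D)-competitive algorithm. arXiv:2608.04258.

[9] M. Englert and H. Räcke. Reordering buffers with logarithmic diameter dependency for trees. In *SODA*, 2017.

[10] M. Englert, H. Räcke, and M. Westermann. Reordering buffers for general metric spaces. In *STOC*, 2007. Journal version in *Theory of Computing*, 6:27–46, 2010.

[11] I. Gamzu and D. Segev. Improved online algorithms for the sorting buffer problem on line metrics. *ACM Transactions on Algorithms*, 6(1), 2009.

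[12] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2), 1995.

[13] M. Kohler and H. Räcke. Reordering buffer management with a logarithmic guarantee in general metric spaces. In *ICALP*, 2017.

[14] H. Räcke, C. Sohler, and M. Westermann. Online scheduling for sorting buffers. In *ESA*, 2002.

[15] N. Touitou. Improved and deterministic online service with deadlines or delay. In *STOC*, 2023. arXiv:2306.05744.
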